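# Sharp efficiency bounds for varying-coefficient composite quantile regression with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

With complete data, composite quantile regression (CQR) on many levels has at least 86.4% of the efficiency of least squares. We determine what remains of this guarantee when both methods are inverse probability weighted to handle right censoring in a varying-coefficient model. The errors are independent of the covariates, with finite variance and a regular density. The probability of being uncensored is bounded away from zero, and the number of levels tends to infinity after the sample size. If the censoring distribution is known, or is estimated faster than the coefficient functions, the sharp bound is an algebraic number, $0.75958\ldots$. It holds for all contrasts of the slopes and allows censoring to depend on the covariates. For discrete regressors and local Kaplan–Meier weights with negligible smoothing bias, we show that the variances depend on the ratio of the two bandwidths through a number $\kappa\in[0,1]$. We find the sharp bound for every $\kappa$ and every lower bound $\gamma$ on the probability of being uncensored. It is of exact order $\kappa^{1/2}+\gamma^{2/5}$.

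*Keywords:* Asymptotic relative efficiency; Composite quantile regression; Hodges–Lehmann bound; Inverse probability weighting; Local Kaplan–Meier estimator

## 1. Introduction

Composite quantile regression was introduced by Zou and Yuan (2008) as a safe replacement for least squares (LS). As the number of levels grows, its efficiency relative to LS tends to $12\sigma^2(\int f^2)^2$, where $f$ and $\sigma^2$ are the error density and variance. This can be arbitrarily large, and Hodges and Lehmann (1956) proved that for every density
$$12\sigma^2\Big(\int f^2\Big)^2\ge \frac{108}{125}=0.864. \tag{1.1}$$
Kai et al. (2010, 2011) developed CQR for local polynomial and varying-coefficient regression, and obtained the corresponding guarantee for coefficient functions. Further efficiency comparisons for rank and composite methods are given by Hallin et al. (2014), Feng et al. (2024), Lin and Mou (2025) and Tu et al. (2026). All of these concern complete data.

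For censored responses, Jiang et al. (2012) and Tang et al. (2012) studied CQR in linear models. Xie et al. (2015) proposed an inverse probability weighted version for varying-coefficient models, with weights taken from the Kaplan–Meier estimator, a regression model for the censoring time, or a local Kaplan–Meier estimator. Their Remark 4 notes that the complete-data efficiency results no longer apply, and they compare CQR with LS by simulation. To our knowledge, no counterpart of (1.1) is available for these estimators. It is not even clear that a positive bound exists, because the weights depend on the errors and can be very large.

The objective of this paper is to find the exact counterpart. With root-$n$ consistent weights, the constant $0.864$ becomes $0.75958\ldots$. The least favourable censoring acts at a single time near the 15th percentile of the response, and the least favourable error density consists of a line segment and a parabolic arc. With local Kaplan–Meier weights and discrete regressors, the answer depends on the two bandwidths. Undersmoothing the weights lowers the variances of both estimators, but LS can gain far more, and no guarantee then holds uniformly over censoring distributions.

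Two earlier ideas are used. It is well known that estimated weights can reduce variance (Robins et al., 1994), and Abrevaya et al. (2015) found that parametric and nonparametric propensity scores give different variances for kernel estimators of conditional treatment effects. Our Theorem 1 gives the transition between these two cases under censoring. The use of convexity on the quantile scale to bound efficiencies goes back at least to Gastwirth and Wolff (1968).

Section 2 describes the model and the estimators. Section 3 gives their limit distributions, and Section 4 the efficiency bounds. Section 5 contains examples. Technical assumptions and proofs are in the Appendix.

## 2. Varying-coefficient composite quantile regression

### 2.1. Model specification

Consider the model
$$T=a_0(U)+\mathbf X^T\mathbf a(U)+\varepsilon, \tag{2.1}$$
where $U$ is a scalar and $\varepsilon$ has mean zero and is independent of $(\mathbf X,U)$. Let $f$, $F$ and $Q=F^{-1}$ be the density, distribution function and quantile function of $\varepsilon$. We observe $n$ independent copies of $(V,\Delta,\mathbf X,U)$, where $V=\min(T,C)$ and $\Delta=I(T\le C)$. Given the covariates, $C$ is independent of $T$ and has survival function $G(\cdot|\mathbf X,U)$.

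Fix a point $u$, a kernel $K$ and a bandwidth $h$. For an estimator $\widehat G$ of $G$, put
$$\tilde U_i=\frac{U_i-u}{h},\quad K_i=K(\tilde U_i),\quad w_i=\frac{\Delta_i}{G(T_i|\mathbf X_i,U_i)},\quad \widehat w_i=\frac{\Delta_i}{\widehat G(T_i|\mathbf X_i,U_i)} .$$
Let $\tau_k=k/(q+1)$ and $\rho_\tau(y)=y\{\tau-I(y<0)\}$. The CQR estimator $\widehat{\mathbf a}_q$ of Xie et al. (2015) is the $\mathbf a$-component of a minimizer of
$$\sum_{k=1}^q\sum_{i=1}^n\widehat w_iK_i\,\rho_{\tau_k}\{T_i-\alpha_k-\beta_0\tilde U_i-\mathbf X_i^T(\mathbf a+\boldsymbol\beta\tilde U_i)\}. \tag{2.2}$$
The LS estimator $\widehat{\mathbf a}_{LS}$ uses the same weights, a single intercept and the squared loss.

### 2.2. Censoring weights

We distinguish two ways of obtaining the weights.

*Case I.* The weights satisfy $\max_{i:K_i>0}|\widehat w_i-w_i|=o_p\{(nh)^{-1/2}\}$. This covers the true $G$ and any uniformly root-$n$ consistent estimator. Under the usual conditions, examples are the Kaplan–Meier estimator for covariate-independent censoring and the estimator from a correctly specified Cox model. In this case set $\kappa=1$.

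*Case II.* The vector $\mathbf X$ takes finitely many values, as in the data example of Xie et al. (2015). The estimator $\widehat G(t|\mathbf x,v)$ is the local Kaplan–Meier estimator (Beran, 1981) that gives observation $j$ the weight
$$\ell_j(\mathbf x,v)=I(\mathbf X_j=\mathbf x)L_b(U_j-v),\qquad L_b(\cdot)=L(\cdot/b)/b,$$
for a kernel $L$ and a second bandwidth $b$. We assume $b/h\to\theta\in[0,\infty]$ and set
$$\kappa=\int(K-K*L_\theta)^2\Big/\int K^2, \tag{2.3}$$
with $K*L_0=K$ and $K*L_\infty=0$.

Clearly $\kappa=0$ if and only if $\theta=0$. We take the kernels to be symmetric and unimodal, and then $\kappa\le1$. Indeed, for $0<\theta<\infty$ the function $K*K*L_\theta$ is again symmetric and unimodal, so it is largest at zero. Integrating it against $L_\theta$ gives $\int(K*L_\theta)^2\le\int K\,(K*L_\theta)$.

## 3. Asymptotic properties

Let $\mu_2=\int v^2K(v)dv$ and $\nu_0=\int K^2$, and let $f_U$ be the density of $U$. Write $\tilde{\mathbf X}=\mathbf X-E(\mathbf X|U=u)$ and $\mathbf S=\mathrm{Var}(\mathbf X|U=u)$. For $\psi\in L^2(0,1)$ with mean zero, define
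$$R_p(\psi)=\int_p^1\psi^2-\frac{1-\kappa}{1-p}\Big(\int_p^1\psi\Big)^2\quad(0\le p<1),\qquad R_1(\psi)=0 .$$
With $p(t,\mathbf x)=F\{t-a_0(u)-\mathbf x^T\mathbf a(u)\}$, put
$$W_{\mathbf x}(\psi)=\int_0^1\psi^2+\int R_{p(t,\mathbf x)}(\psi)\,d_t\Big\{\frac1{G(t|\mathbf x,u)}\Big\}, \tag{3.1}$$
$$\boldsymbol\Sigma(\psi)=\mathbf S^{-1}E\{\tilde{\mathbf X}\tilde{\mathbf X}^TW_{\mathbf X}(\psi)\mid U=u\}\mathbf S^{-1}. \tag{3.2}$$
Finally, let
$$J_q(s)=\frac1q\sum_{k=1}^q\{\tau_k-I(s<\tau_k)\},\qquad D_q=\frac1q\sum_{k=1}^qf\{Q(\tau_k)\}.$$

**Theorem 1** (*Asymptotic normality*). *Assume (A.1)–(A.4) of the Appendix, and also (A.5) in Case II. For fixed $q$, both estimators satisfy*
$$\sqrt{nh}\,\Big\{\widehat{\mathbf a}-\mathbf a(u)-\frac{\mu_2h^2}{2}\mathbf a''(u)\Big\}\xrightarrow{\mathcal L}N\Big(0,\frac{\nu_0}{f_U(u)}\boldsymbol\Sigma\Big),$$
*where $\boldsymbol\Sigma$ equals $\boldsymbol\Sigma_q=\boldsymbol\Sigma(J_q)/D_q^2$ for CQR and $\boldsymbol\Sigma_{LS}=\boldsymbol\Sigma(Q)$ for LS.*

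As $q\to\infty$, $J_q$ converges uniformly to $J(s)=s-1/2$, and $D_q$ converges to $D=\int f^2=\int_0^11/Q'$. Hence
$$\boldsymbol\Sigma_q\to\boldsymbol\Sigma_{CQR}=\boldsymbol\Sigma(J)/D^2 .$$

**Remark 1.** These covariances differ in two respects from those in Theorems 2 and 3 of Xie et al. (2015), so we derive them afresh. First, the quantile scores and the factor $1/G(T|\mathbf X,U)$ both depend on $\varepsilon$, and their expectations cannot be taken separately. Second, the contribution of the local Kaplan–Meier estimator is correlated with the leading term. Since (3.1) increases with $\kappa$, local estimation of the weights never raises the asymptotic variance.

## 4. Efficiency relative to least squares

For $0<\gamma\le1$, let $c(\kappa,\gamma)$ be the largest number $c$ such that
$$\boldsymbol\Sigma_{LS}-c\,\boldsymbol\Sigma_{CQR}\ \text{ is positive semidefinite} \tag{4.1}$$
in every model that satisfies (A.1)–(A.3) with the lower bound $\gamma$ on $G$. Define $c(\kappa,0)$ in the same way, allowing any positive lower bound. Thus $c(\kappa,\gamma)$ is the worst-case efficiency over error laws, designs, censoring distributions and contrasts of $\mathbf a(u)$.

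For $0<p<1$, put
$$P_0=p,\quad P_1=1-p,\quad A_0=\gamma p,\quad A_1=1-p,\quad B=p(1-p)\{\gamma+(1-\gamma)\kappa p\},$$
and consider the following equations in $z>0$ and $r_0,r_1\in(0,1]$:
$$6Bz(1-r_j)=A_jP_jr_j^3\quad(j=0,1),\qquad z=\frac16\sum_{j=0}^1P_jr_j(3-r_j). \tag{4.2}$$
Let $g_r(y)=2r(1-y)+6(1-r)y(1-y)$ on $[0,1]$, and let $g_r$ vanish elsewhere. A solution of (4.2) defines the continuous density
$$f_*(y)=\frac1{r_j}\,g_{r_j}\Big(\frac{|y|}{r_jP_j}\Big),\qquad j=I(y\ge0). \tag{4.3}$$
It has mass $p$ to the left of zero, and
$$D_*=\int f_*^2=\sum_{j=0}^1\frac{P_j(18-6r_j+8r_j^2)}{15r_j}.$$

**Theorem 2** (*Sharp bound*). *Let $\kappa,\gamma\in[0,1]$, not both zero. For each $p$, the equations (4.2) have a solution, and*
$$e(p)=\frac{3BzD_*^3}{\gamma p^3+(1-p)^3+3B}$$
*does not depend on which solution is taken. Moreover,*
$$c(\kappa,\gamma)=\inf_{0<p<1}e(p).$$
*The value $e(p)$ is approached by models whose error density is a centred version of (4.3), with covariate-independent censoring concentrated near the $p$-quantile of $T$. These models can be chosen to meet the conditions of both Case I and Case II.*

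**Theorem 3** (*Values of the bound*).

(i) *For $\kappa=1$, and hence in Case I,*
$$c(1,0)=c_*=\min_{0\le p\le1}\frac{4(9+3p+27p^2+p^3)^3}{3375(1+p)^5(1-2p+4p^2)}=0.75958\ldots. \tag{4.4}$$
*The minimum is attained at $p_*=0.1507\ldots$, the smallest positive root of $4p^4-39p^3+147p^2-81p+9$. In addition, $c(1,\gamma)\ge(1-\gamma)c_*+0.864\gamma$.*

(ii) *There are absolute constants $0<C_1<C_2<\infty$ such that, for all $\kappa,\gamma\in[0,1]$,*
$$C_1(\kappa^{1/2}+\gamma^{2/5})\le c(\kappa,\gamma)\le C_2(\kappa^{1/2}+\gamma^{2/5}).$$
*In Case II, therefore, a positive bound that is uniform over censoring distributions exists if and only if $\theta>0$.*

**Remark 2.** In Case I the two estimators have the same bias. For a contrast with nonzero second derivative, the asymptotic mean squared error at the optimal bandwidth is proportional to the variance to the power $4/5$. The guarantee on that scale is $c_*^{4/5}=0.802\ldots$, against $0.889\ldots$ for complete data (Kai et al., 2011).

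**Remark 3.** Part (ii) is not an argument against undersmoothing the weights, since $\kappa=0$ gives both estimators their smallest variance. It says that CQR is then no longer uniformly safe relative to LS under very heavy censoring.

For fixed $q$ no bound holds over all densities, because $f$ may be tiny at the $q$ quantiles. A shape restriction gives one, which we do not claim to be sharp.

**Corollary 1.** *Assume (A.1)–(A.3). If $\kappa=1$ and $f$ is log-concave, then for every $q$ the matrix*
$$\boldsymbol\Sigma_{LS}-\frac{c_*q^2}{(q+1)^2+3}\,\boldsymbol\Sigma_q$$
*is positive semidefinite. For $q=19$ the constant exceeds $0.68$.*

## 5. Examples

**Example 1.** Take $\kappa=1$ and $\mathbf a\equiv0$. Let all censoring occur at the $p$-quantile of $T$, and let $\gamma\to0$. The efficiency tends to $D^2\int_p^1Q^2/\int_p^1J^2$, which is evaluated in Table 1. The parabolic density, which is least favourable for complete data, loses that property under censoring.

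**Table 1.** Limiting efficiency of CQR relative to LS in Example 1.

| Error law | $p\to0$ | $p=0.15$ | $p=0.50$ | $p=0.85$ |
|---|---|---|---|---|
| Normal | 0.95 | 0.87 | 0.95 | 1.14 |
| Parabolic | 0.86 | 0.82 | 0.86 | 0.94 |
| Least favourable, (4.3) | 0.86 | 0.76 | 0.82 | 0.79 |

**Example 2.** If $K$ and $L$ are uniform on $[-1,1]$, then (2.3) gives $\kappa=\theta/6$ for $\theta\le1$. Since the variance is affine in $\kappa$, equal bandwidths already give five sixths of the reduction available from undersmoothing.

**Example 3.** The guarantee for Kaplan–Meier weights depends on the fit being local. Suppose that the coefficients are constant and are fitted globally, with ordinary Kaplan–Meier weights. Steps 2 and 3 of the proof of Theorem 1, without kernels or strata, give the familiar variance
$$E\xi^2+\int P(T\ge t)\,\mathrm{Var}(\xi|T\ge t)\,d\{1/G(t)\}$$
for the weighted score $\xi=\tilde X\psi\{F(\varepsilon)\}$ (cf. Bang and Tsiatis, 2000).

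Let $X$ be Bernoulli$(1/2)$, with a slope larger than the range of a bounded error. Concentrate the censoring near the $p$-quantile of $T$ given $X=1$, with $P(C=\infty)=\gamma$. In the limit the variance is proportional to $\int\psi^2+\frac12(\gamma^{-1}-1)R_p(\psi)$ with $\kappa=0$. The efficiency can therefore be brought arbitrarily close to $c\{0,2\gamma/(1+\gamma)\}$, which tends to zero with $\gamma$. So the same weights give a worst-case efficiency of $c_*$ for the varying-coefficient fit and of zero for the global linear fit.

## Appendix

We use the following assumptions.

(A.1) The error is independent of $(\mathbf X,U)$, with mean zero and finite variance. Its density is bounded, continuous and positive on an open interval, and zero outside it.

(A.2) $\mathbf X$ is bounded, its conditional law given $U=v$ is weakly continuous at $v=u$, and $\mathbf S$ is nonsingular. The density $f_U$ is continuous and positive at $u$. The functions $a_0$ and $\mathbf a$ are twice continuously differentiable near $u$.

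(A.3) $C\in(-\infty,\infty]$ is independent of $T$ given $(\mathbf X,U)$, and $G(t|\mathbf x,v)$ is jointly continuous. For some $\gamma>0$, $G(t|\mathbf x,v)\ge\gamma$ whenever $P(T>t|\mathbf x,v)>0$.

(A.4) $K$ and $L$ are bounded, symmetric, unimodal densities with bounded support. Also $h\to0$, $nh\to\infty$ and $nh^5=O(1)$.

(A.5) For Case II:

- (i) $\mathbf X$ has finite range, and the joint density $\pi(\mathbf x,v)$ of $(\mathbf X,U)$ is positive and Lipschitz in $v$ near $u$.
- (ii) $C$ has a hazard $\lambda(t|\mathbf x,v)$ that is bounded together with its first two derivatives in $v$. It vanishes for $t$ outside an interval $[0,t_0]$, and $P(T\ge t_0|\mathbf x,u)>0$ for all $\mathbf x$.
- (iii) $nb/\log n\to\infty$ and $\sqrt{nh}\,\eta_n\to0$, where $\eta_n=b^2+(nb)^{-1}$.

**Remark 4.** Condition (A.5)(iii) makes the smoothing bias of the weights negligible. It allows every $\theta\in[0,\infty]$, for instance with $h=n^{-1/4}$. When $\theta>0$ it implies $nh^5\to0$.

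### Proof of Theorem 1

Let $\boldsymbol\xi_i=\tilde{\mathbf X}_i\psi\{F(\varepsilon_i)\}$, where $\psi\in L^2(0,1)$ has mean zero. Steps 1–3 show that
$$\mathbf Z_n(\psi)=\frac1{\sqrt{nh}}\sum_i\widehat w_iK_i\boldsymbol\xi_i\xrightarrow{\mathcal L}N\{0,\nu_0f_U(u)\,\mathbf S\boldsymbol\Sigma(\psi)\mathbf S\}. \tag{A.6}$$
The same arguments show that the sum is $O_p(1)$ if $\tilde{\mathbf X}_i$ is replaced by $1$, $\tilde U_i$ or $\tilde U_i\tilde{\mathbf X}_i$.

*Step 1: Case I.* Since $\sum_iK_i|\boldsymbol\xi_i|=O_p(nh)$, we may replace $\widehat w_i$ by $w_i$. The summands are then independent and centred, and
$$E(w^2|T,\mathbf X,U)=\frac1{G(T|\mathbf X,U)}=1+\int I(T\ge t)\,d_t\Big\{\frac1{G(t|\mathbf X,U)}\Big\}.$$
Lindeberg's theorem gives (A.6) with $\kappa=1$.

*Step 2: expansion of the weights in Case II.* Let $Y_j(t)=I(V_j\ge t)$ and
$$M_j(t)=I(V_j\le t,\Delta_j=0)-\int_0^tY_j(s)\lambda(s|\mathbf X_j,U_j)ds .$$
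These are martingales in the filtration in which all $(T_j,\mathbf X_j,U_j)$ are known from the start.

Fix $\mathbf x$, and fix $v$ near $u$. Put $\widehat y(t)=n^{-1}\sum_j\ell_jY_j(t)$ and $y(t)=\pi(\mathbf x,v)P(V\ge t|\mathbf x,v)$. On $[0,t_0]$, the function $y$ is bounded below and is Lipschitz in $v$. Hence $E\{\widehat y(t)-y(t)\}^2=O(\eta_n)$ uniformly. For a small constant $c_0$, Bernstein's inequality shows that the event $\mathcal E=\{c_0\le\widehat y(t_0)\le\widehat y(0)\le1/c_0\}$ fails with probability exponentially small in $nb$.

On $\mathcal E$, the local Nelson–Aalen estimator is bounded and has jumps of order $(nb)^{-1}$. Therefore
$$\log\frac{G(t|\mathbf x,v)}{\widehat G(t|\mathbf x,v)}=\frac1n\sum_j\ell_j\int_0^t\frac{dM_j}{\widehat y}+\int_0^t\frac{n^{-1}\sum_j\ell_jY_j(s)\{\lambda(s|\mathbf x,U_j)-\lambda(s|\mathbf x,v)\}}{\widehat y(s)}ds+O\Big(\frac1{nb}\Big).$$
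The numerator in the second integral has mean $O(b^2)$, by the symmetry of $L$, and variance $O(b/n)=O(\eta_n^2)$.

In the first term, replace $\widehat y$ by $\max(\widehat y,c_0)$, which changes nothing on $\mathcal E$, and then by $y$. The second replacement adds a martingale whose predictable variation is at most a constant times $(nb)^{-1}\int_0^{t_0}(\widehat y-y)^2$. By Doob's inequality its supremum has mean $O(\eta_n)$. The supremum of the remaining martingale has second moment $O\{(nb)^{-1}\}$. Exponentiating, we obtain
$$\frac{G(t|\mathbf x,v)}{\widehat G(t|\mathbf x,v)}-1=\frac1n\sum_j\ell_j\int_0^t\frac{dM_j}{y}+\zeta(t),\qquad E\Big\{I_{\mathcal E}\sup_t|\zeta(t)|\Big\}=O(\eta_n), \tag{A.7}$$
uniformly in $(\mathbf x,v)$. Deleting one observation changes $\widehat G$ by $O\{(nb)^{-1}\}$ on $\mathcal E$. So (A.7) may be applied at $(\mathbf X_i,U_i)$, conditionally on observation $i$, with the sum taken over $j\ne i$.

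We also need uniform consistency. Apply Bernstein's inequality at finitely many times and use monotonicity in $t$. This shows that the local empirical versions of $P(V\ge t|\mathbf x,v)$ and $P(V\le t,\Delta=0|\mathbf x,v)$ are uniformly within any fixed distance of their targets, except with probability exponentially small in $nb$. A union bound over $i$ and the continuity of the product-limit map give
$$\max_{i:K_i>0}|\widehat w_i-w_i|=o_p(1). \tag{A.8}$$

*Step 3: projection.* Insert (A.7) into $\mathbf Z_n(\psi)$. The remainders contribute $O_p(\sqrt{nh}\,\eta_n)=o_p(1)$. The leading correction is $(nh)^{-1/2}n^{-1}\sum_{i\ne j}\mathbf k_{ij}$, where
$$\mathbf k_{ij}=w_iK_i\boldsymbol\xi_i\,\ell_j(\mathbf X_i,U_i)\int\frac{I(t\le T_i)\,dM_j(t)}{y(t|\mathbf X_i,U_i)} .$$
This kernel has mean zero given observation $i$, and $E|\mathbf k_{ij}|^2=O(h/b)$. The correction thus differs from its projection by a term with variance $O\{(nb)^{-1}\}$.

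Let $\mathbf m(t|\mathbf x,v)=E(\boldsymbol\xi|T\ge t,\mathbf x,v)$. The mean of $\mathbf k_{ij}$ given observation $j$ is
$$\iint K\Big(\frac{v-u}h\Big)L_b(U_j-v)\frac{\mathbf m(t|\mathbf X_j,v)}{G(t|\mathbf X_j,v)}\,dv\,dM_j(t).$$
By continuity, $v$ may be replaced by $U_j$ in $\mathbf m/G$. The integral over $v$ then equals $\tilde K_j=(K*L_{b/h})(\tilde U_j)$. Using the identity $w_j=1-\int dM_j/G$, we find
$$\mathbf Z_n(\psi)=\frac1{\sqrt{nh}}\sum_j\Big\{K_j\boldsymbol\xi_j-\int(K_j\boldsymbol\xi_j-\tilde K_j\mathbf m)\frac{dM_j}{G}\Big\}+o_p(1).$$
The two terms in braces are uncorrelated. Given the covariates, the second has covariance
$$\int P(T\ge t)\big\{K_j^2\,\mathrm{Var}(\boldsymbol\xi|T\ge t)+(K_j-\tilde K_j)^2\mathbf m\mathbf m^T\big\}\,d(1/G).$$
Now $K*L_{b/h}\to K*L_\theta$ in $L^2$, including when $\theta$ is $0$ or $\infty$. Averaging over the covariates gives the covariance in (A.6). The summands are bounded by a constant times $(K_j+\tilde K_j)(1+|\psi\{F(\varepsilon_j)\}|)$, so Lindeberg's condition holds.

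*Step 4: linearization.* Replace $\mathbf X_i$ by $\tilde{\mathbf X}_i$ in (2.2), which changes only the $\alpha_k$ and $\beta_0$. Let $\boldsymbol\vartheta$ be $\sqrt{nh}$ times the deviation of the parameter from its true value. The $(i,k)$ residual is $\varepsilon_i-Q(\tau_k)-d_{ik}$, where
$$d_{ik}=\frac{(\mathbf e_k^T,\tilde{\mathbf X}_i^T,\tilde U_i,\tilde U_i\tilde{\mathbf X}_i^T)\boldsymbol\vartheta}{\sqrt{nh}}-\frac{h^2\tilde U_i^2}2\{a_0''(u)+\mathbf X_i^T\mathbf a''(u)+o(1)\}$$
and $\mathbf e_k$ is the $k$th unit vector. For fixed $\boldsymbol\vartheta$ this is $O\{(nh)^{-1/2}\}$ when $K_i>0$. We apply the identity of Knight (1998), valid for $x\neq0$:
$$\rho_\tau(x-d)-\rho_\tau(x)=-d\{\tau-I(x<0)\}+\int_0^d\{I(x\le s)-I(x\le0)\}ds .$$
The integrals are nonnegative and at most $|d_{ik}|$. Their sum with weights $w_iK_i$ has mean $\frac n2\sum_kf\{Q(\tau_k)\}E(K_1d_{1k}^2)+o(1)$ and variance $o(1)$. By (A.8), which also holds in Case I, changing $w_i$ to $\widehat w_i$ alters this sum by $o_p(1)$.

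Up to a term free of $\boldsymbol\vartheta$, the objective is therefore $\frac12\boldsymbol\vartheta^T\mathbf H\boldsymbol\vartheta-\boldsymbol\vartheta^T\mathbf g_n+o_p(1)$, with $\mathbf H$ positive definite and $\mathbf g_n=O_p(1)$. For convex objectives, such a pointwise expansion implies that the minimizer is $\mathbf H^{-1}\mathbf g_n+o_p(1)$ (Hjort and Pollard, 1993).

Since $E(\tilde{\mathbf X}|U=u)=0$ and $K$ is symmetric, the $\mathbf a$-block of $\mathbf H$ decouples from the rest. It equals $qD_qf_U(u)\mathbf S$, so
$$\sqrt{nh}\Big\{\widehat{\mathbf a}_q-\mathbf a(u)-\frac{\mu_2h^2}2\mathbf a''(u)\Big\}=\{f_U(u)\mathbf S\}^{-1}\mathbf Z_n(J_q/D_q)+o_p(1).$$
The normal equations and (A.8) give the same expansion for LS, with $\mathbf Z_n(Q)$ on the right. The theorem follows from (A.6). □

### Proof of Theorem 2

For $\psi$ with mean zero, let
$$N_p(\psi)=\gamma\int_0^1\psi^2+(1-\gamma)R_p(\psi),$$
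so that $N_0(\psi)=\int\psi^2$. Let $E_j$, $\mathrm{Var}_j$ and $\mathrm{Cov}_j$ refer to the uniform law on $(0,p)$ for $j=0$ and on $(p,1)$ for $j=1$. Put $\Gamma(\psi)=E_1\psi-E_0\psi$. Since $E_1\psi=p\,\Gamma(\psi)$,
$$N_p(\psi)=A_0\mathrm{Var}_0\psi+A_1\mathrm{Var}_1\psi+B\,\Gamma(\psi)^2. \tag{A.9}$$
In particular, $12N_p(J)=\gamma p^3+(1-p)^3+3B$. We write $N_p(\cdot,\cdot)$ for the associated positive semidefinite bilinear form.

**Lemma A.1.** *If $B>0$, the equations (4.2) have a solution. For any solution, and any locally absolutely continuous $Q\in L^2(0,1)$ with mean zero and $Q'>0$ almost everywhere,*
$$\Big(\int_0^1\frac1{Q'}\Big)^2N_p(Q)\ge\frac{BzD_*^3}4 .$$
*Equality holds for the centred quantile function $Q_*$ of $f_*$.*

*Proof.* For each $z>0$, the first two equations in (4.2) have unique roots $r_j(z)\in(0,1]$, which are continuous in $z$. As $z\to0$, $r_1(z)$ is of exact order $z^{1/3}$. The right side of the third equation therefore exceeds $z$ for small $z$. It never exceeds $1/3$, so the intermediate value theorem gives a solution.

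The density $g_r$ has mean $(3-r)/6$. Hence $\Gamma(Q_*)=z$. Also
$$g_r'(y)=-2r^2-12(1-r)\{y-(3-r)/6\}.$$
Let $\varphi=1/Q_*'$, which is $f_*$ evaluated at its own quantiles. Both pieces of (4.3) equal $2$ at zero, so $\varphi$ is continuous at $p$. It vanishes at $0$ and $1$. The derivative of $\varphi^2$ is $2f_*'$ at the corresponding quantile. On the $j$th subinterval this gives
$$-(\varphi^2)'=\frac{4(2j-1)}{P_j}+\frac{24(1-r_j)}{r_j^3P_j^2}(Q_*-E_jQ_*).$$
In particular $\varphi^2$ is Lipschitz. As $Q$ is monotone and integrable, $\varphi^2Q$ vanishes at both endpoints. Integration by parts and (4.2) yield
$$\int_0^1\varphi^2Q'=4\Gamma(Q)+\sum_j\frac{24(1-r_j)}{r_j^3P_j}\mathrm{Cov}_j(Q,Q_*)=\frac4{Bz}N_p(Q,Q_*). \tag{A.10}$$
Taking $Q=Q_*$ gives $N_p(Q_*)=BzD_*/4$, which is the case of equality.

For general $Q$, let $D=\int1/Q'$. Two applications of the Cauchy–Schwarz inequality, with (A.10) between them, give
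$$D_*^2=\Big(\int\varphi\Big)^2\le D\int\varphi^2Q'\le\frac{4D}{Bz}\{N_p(Q)N_p(Q_*)\}^{1/2}.$$
Squaring and inserting the value of $N_p(Q_*)$ proves the lemma. □

By the lemma, $e(p)$ is the minimum of $D^2N_p(Q)/N_p(J)$ over $Q$. It therefore does not depend on the solution chosen. With $c=\inf_pe(p)$, we have
$$D^2N_p(Q)\ge cN_p(J) \tag{A.11}$$
for $0<p<1$, and by continuity also for $p=0$.

Fix $\mathbf x$. Let $\Omega$ be the image of the measure $d_t\{1/G(t|\mathbf x,u)\}$ under $t\mapsto p(t,\mathbf x)$, restricted to $[0,1)$. Its mass $|\Omega|$ is finite and satisfies $\gamma|\Omega|\le1-\gamma$. For $\gamma<1$,
$$W_{\mathbf x}=\Big(1-\frac{\gamma|\Omega|}{1-\gamma}\Big)N_0+\frac1{1-\gamma}\int N_p\,\Omega(dp),$$
while $W_{\mathbf x}=N_0$ for $\gamma=1$. All coefficients are nonnegative, so (A.11) gives $W_{\mathbf x}(Q)\ge cW_{\mathbf x}(J)/D^2$ for every $\mathbf x$. Substitution in (3.2) proves (4.1).

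For sharpness, fix $p$ and take the error quantile function to be $Q_*$, which satisfies (A.1). Let $U$ be uniform around $u$, let $X$ be an independent Bernoulli variable, and let $a\equiv0$. Take $a_0$ to be a constant with $t_p=a_0+Q_*(p)>0$.

If $\gamma>0$, let $C$ be independent of the other variables, with a bounded hazard of total mass $\log(1/\gamma)$ supported on a short interval around $t_p$. This model satisfies (A.1)–(A.3) and (A.5)(i)–(ii). As the interval shrinks, $W_x(\psi)\to N_p(\psi)/\gamma$, so the efficiency tends to $e(p)$. If $\gamma=0$, use the same construction with a positive lower bound, and then let that bound tend to zero. □

### Proof of Theorem 3

(i) For $\kappa=1$ and $\gamma=0$, we have $A_0=0$ and $B=p^2(1-p)$. Substitution shows that (4.2) is solved by
$$r_0=1,\qquad r_1=\frac{2p}{1+p},\qquad z=\frac{4p}{3(1+p)^2}.$$
Then $D_*=(9+3p+27p^2+p^3)/\{15p(1+p)\}$, and $e(p)$ is the rational function in (4.4). Differentiation gives
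$$\frac{e'(p)}{e(p)}=-\frac{2(1-p)(4p^4-39p^3+147p^2-81p+9)}{(9+3p+27p^2+p^3)(1+p)(1-2p+4p^2)} .$$
The quartic is strictly convex. It is positive at $0.150$ and at $1$, and negative at $0.151$. Thus $e$ decreases up to the first root $p_*\in(0.150,0.151)$, increases up to the second root, and then decreases to $e(1)=64/81$. Since $e(0.15)<0.76<64/81$, the minimum is at $p_*$.

For general $\gamma$, this result and (1.1) give
$$D^2N_p(Q)\ge0.864\,\gamma\int J^2+c_*(1-\gamma)R_p(J).$$
Because $R_p(J)\le\int J^2$, the term $\gamma\int J^2$ makes up at least a fraction $\gamma$ of $N_p(J)$. The bound on $c(1,\gamma)$ follows.

(ii) Let $\delta=1-p$ and $\omega=\max(\kappa^{1/2},\gamma^{2/5})$, and suppose first that $\omega>0$. All constants implied by $\lesssim$ and $\gtrsim$ are absolute.

By (1.1), $D^2\int Q^2\ge9/125$. The conditional density of $\varepsilon$ given $\varepsilon>Q(p)$ has squared integral at most $D/\delta^2$. Applying (1.1) to it gives $D^2\mathrm{Var}_1Q\ge9\delta^4/125$. Next,
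$$\Gamma(Q)=\int_0^1\min\{s/p,(1-s)/\delta\}\,Q'(s)\,ds,$$
so $D\,\Gamma(Q)\ge4/9$ by the Cauchy–Schwarz inequality.

Now $N_p(Q)$ dominates each of $\gamma\int Q^2$, $\delta\,\mathrm{Var}_1Q$ and $\kappa p^2\delta\,\Gamma(Q)^2$. Noting that $\delta^5\gtrsim\kappa\delta$ when $p\le1/2$, we obtain
$$D^2N_p(Q)\gtrsim\gamma+\delta^5+\kappa\delta,\qquad N_p(J)\lesssim\gamma+\delta^3+\kappa\delta .$$
The weighted arithmetic–geometric mean inequality gives $\omega\delta^3\le\gamma+\delta^5+\kappa\delta$. Since $\omega\le1$, it follows that $e(p)\gtrsim\omega$ for all $p$.

For the upper bound, take $\delta=\omega^{1/2}/2$, so that $\gamma\le32\delta^5$ and $\kappa\le16\delta^4$. Let $Q$ be centred, rising linearly by $1$ on $(0,p)$ and by $\delta^2$ on $(p,1)$. Then $D=p^2+1\le2$, and (A.9) gives $N_p(Q)\lesssim\gamma+\delta^5+\kappa\delta\lesssim\delta^5$. Since $N_p(J)\ge\delta^3/12$, Lemma A.1 yields $e(p)\lesssim\delta^2\lesssim\omega$.

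Finally, $c(0,0)\le c(0,\gamma)$ for every $\gamma>0$, so $c(0,0)=0$. □

### Proof of Corollary 1

Log-concavity of $f$ makes $f\circ Q$ concave. Each level is a convex combination
$$\tau_k=\frac q{q+1}\cdot\frac{k-1/2}q+\frac1{q+1}\cdot\frac12 .$$
The midpoint rule, with $q$ cells or with one, overestimates the integral of a concave function. Hence $D_q\ge D$.

Next, $\bar J=qJ_q/(q+1)$ is the average of $J$ over each of the $q+1$ grid cells. We have $\bar J^2-J^2\le2\bar J(\bar J-J)$, and the right side integrates to zero over a full cell. Over the part of a cell lying to the right of $p$, the integral of $J-\bar J$ is between $0$ and $1/\{8(q+1)^2\}$.

It follows that $\int_p^1(\bar J^2-J^2)\le0$ unless $\bar J(p)<0$. In that case the integral is at most $1/\{8(q+1)^2\}$, while $p\le1/2$ and $\int_p^1J^2\ge1/24$. For all $p$, therefore,
$$\int_p^1J_q^2\le\frac{(q+1)^2+3}{q^2}\int_p^1J^2 .$$
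When $\kappa=1$, $W_{\mathbf x}$ is a positive mixture of such integrals. Hence $\{(q+1)^2+3\}q^{-2}\boldsymbol\Sigma_{CQR}-\boldsymbol\Sigma_q$ is positive semidefinite, and Theorem 3(i) completes the proof. □
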